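\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gabc}{\hat g_{\mathrm{ABC}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Covariance Identity for\\ Advantage-Based Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Advantage-Based Control Variates (ABC) let a policy-gradient method use a learned critic without inheriting its bias.
Pan, Draye and Sch\"olkopf recently proved that the ABC estimator is unbiased, and that its covariance exceeds the covariance under the exact critic by an explicit positive semi-definite matrix.
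Their proof decomposes the return into action effects and transition noise, and then examines cross terms for all pairs of time-steps.
We obtain the whole theorem from one conditional expectation: with the exact critic, the mean of the estimator given the trajectory up to any action does not depend on that action.
The argument needs no return decomposition, no Bellman recursion and no expansion of a variance over time.
\end{abstract}

\section{Introduction}

Policy-gradient methods~\citep{williams1992,sutton1999} are a standard tool in reinforcement learning, and control variates are the usual remedy for their high variance.
A state-dependent baseline acts on a single time-step~\citep{greensmith2004}, whereas trajectory-level control variates also remove noise caused by later actions~\citep{pankov2018,cheng2020}.

\citet{pan2026} write trajectory-level control variates in terms of an estimated advantage function and an estimated value function, and call the result ABC.
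Their main theorem says that ABC is unbiased for every centered critic, and identifies exactly how much covariance is added by the critic's error.
To prove it, they express the estimator under the exact critic as a series of transition-noise terms and multiply this series by the series of advantage errors.
However, the transition noise appears nowhere in the statement, which suggests that it can be left out of the proof as well.

We show that it can.
Rather than describing the noise that remains under the exact critic, we check that no action changes the conditional mean of the estimator, and this comes down to the definition $Q^\pi-A^\pi=V^\pi$.
The rest is the classical argument that an unbiased estimator is optimal when it is uncorrelated with its zero-mean perturbations~\citep{lehmann1950,robins1994}.
This note makes two contributions:
\begin{enumerate}
\item We give a short, self-contained proof of Theorem~1 of \citet{pan2026} in full, including stochastic transitions and an infinite horizon. One computation yields both unbiasedness and the covariance identity.
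\item As a by-product, we recover their bound on the excess covariance without assuming that the environment is deterministic.
\end{enumerate}

\section{Background}\label{sec:background}

Fix a Markov decision process (MDP) with states $\gS$, actions $\gA$, reward function $r$ and discount factor $\gamma\in[0,1)$, together with a policy $\pi=\pi_\theta$ that is differentiable in $\theta$.
A trajectory starts from a state $s_0$ with any distribution and follows $\pi$.
We write $h_t=(s_0,a_0,\dots,s_t)$ for the history just before $a_t$ is drawn, and $f_t=f(s_t,a_t)$ for a function $f$ on $\gS\times\gA$.
The return is $G=\sum_{t\ge0}\gamma^tr_t$, and
\[
Q^\pi(s,a)=\E[G\mid s_0{=}s,a_0{=}a],\qquad V^\pi(s)=\E[G\mid s_0{=}s],\qquad A^\pi=Q^\pi-V^\pi .
\]

\paragraph{Policy Gradient}
Let $z=\nabla\log\pi(a_0|s_0)$.
Since $\pi\nabla\log\pi=\nabla\pi$ and $\sum_a\pi(a|s)=1$,
\begin{equation}\label{eqn:score}
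\E[f_0\,z\mid s_0]=\sum_af(s_0,a)\nabla\pi(a|s_0),\qquad \E[z\mid s_0]=0 .
\end{equation}
In particular, the REINFORCE estimator $Gz$ has conditional mean
\[
\E[Gz\mid s_0]=m(s_0),\qquad\text{where}\quad m(s)=\sum_aA^\pi(s,a)\nabla\pi(a|s).
\]
As in \citet{pan2026}, an estimator is unbiased for the policy gradient if it has the same mean as $Gz$.
The terminology comes from the policy gradient theorem~\citep{sutton1999}, by which the gradient of the expected return is the integral of $m$ against the unnormalized discounted occupancy measure.

\paragraph{Centered Critics and ABC}
A function $f$ is \emph{centered} if $\sum_a\pi(a|s)f(s,a)=0$ for all $s$, in which case $\E[f_t\mid h_t]=0$ for all $t$.
The function $A^\pi$ is centered because $V^\pi$ is the $\pi$-average of $Q^\pi$.
A \emph{critic} is a pair $(\hat A,\hat V)$ with $\hat A:\gS\times\gA\to\R$ centered and $\hat V:\gS\to\R$ arbitrary.
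Its ABC estimator is
\begin{equation}\label{eqn:abc}
\gabc(\hat A,\hat V)=\Big(G-\sum_{t\ge0}\gamma^t\hat A_t-\hat V(s_0)\Big)z+\sum_a\hat A(s_0,a)\nabla\pi(a|s_0),
\end{equation}
and $\Sigma(\hat A,\hat V)$ denotes the covariance matrix of this estimator.
For the exact critic we abbreviate $g^\pi=\gabc(A^\pi,V^\pi)$.

\paragraph{Regularity}
We spell out the conventions that \citet{pan2026} leave implicit.
Sums over actions (integrals, for continuous actions) converge absolutely, and $\sum_a\pi(a|s)$ may be differentiated term by term.
The discounted series converge absolutely in mean given $(s_0,a_0)$, and the two estimators being compared have finite second moments.
The integrability conditions hold whenever $r,\hat A,\hat V$ are bounded and $\E\|z\|^2<\infty$, and all of the conditions hold in every finite MDP.
Our proofs also cover finite horizons with $\gamma=1$, with time included in the state.

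\section{Advantage-Based Control Variates without Return Decomposition}

This section isolates the one property of the exact critic that we need, and then states the theorem and the error bound that follow from it.

The intuition is as follows.
An agent that picks $a_t$ in state $s_t$ expects to collect $Q^\pi(s_t,a_t)$.
Suppose that it is also charged $A^\pi$ for each action it takes.
Future charges average to zero, so it now expects $Q^\pi(s_t,a_t)-A^\pi(s_t,a_t)=V^\pi(s_t)$, whichever action it picks.
The net return is therefore uncorrelated with any zero-mean noise created by sampling an action, and an inexact critic adds only noise of this kind.

\subsection{The Covariance Identity}

The following lemma transfers this indifference from the return to the gradient estimator.

\begin{restatable}{lemma}{indifference}\label{lemma:indifference}
For every $t\ge0$, the conditional mean $u_t=\E[g^\pi\mid h_t,a_t]$ is a function of $h_t$ alone. Moreover, $u_0=m(s_0)$.
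\end{restatable}

Appendix~\ref{app:proofs} proves the lemma by writing down $u_t$.
The tower property then gives the theorem.

\begin{restatable}[Pan, Draye and Sch\"olkopf]{theorem}{main}\label{thm:main}
For a critic $(\hat A,\hat V)$, put $\Delta A=\hat A-A^\pi$, $\Delta V=\hat V-V^\pi$ and
\[
D=-\Big(\Delta V(s_0)+\sum_{t\ge0}\gamma^t\Delta A_t\Big)z+\sum_a\Delta A(s_0,a)\nabla\pi(a|s_0).
\]
Then $\E[\gabc(\hat A,\hat V)\mid s_0]=m(s_0)$, so the estimator is unbiased, and
\[
\Sigma(\hat A,\hat V)=\Sigma(A^\pi,V^\pi)+\E[DD^T].
\]
In particular, the exact critic has the least covariance in the Loewner order.
\end{restatable}

The proof is in Appendix~\ref{app:proofs}.
It uses only that $D$ is a sum of terms, each of which averages to zero over its last action.
The same identity therefore holds for every perturbation of $g^\pi$ by an $L^2$-convergent sum of such terms, even if they are vector-valued functions of the whole history.

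\paragraph{Relationship to Conditioning on the State}
In a deterministic MDP one has $g^\pi=m(s_0)$, as \citet{pan2026} observe, and the covariance identity is then the Rao--Blackwell identity for conditioning on $s_0$.
This shortcut does not extend to the full theorem.
With stochastic transitions, $g^\pi$ need not be a conditional expectation of $\gabc(\hat A,\hat V)$ with respect to any $\sigma$-algebra (Appendix~\ref{app:counterexample}).

\subsection{Approximate Critics}

\citet[Corollary~1]{pan2026} bound the excess covariance in deterministic MDPs by the critic's error in predicting the return.
Because Theorem~\ref{thm:main} gives unbiasedness conditionally on $s_0$, the restriction on the dynamics can be dropped.

\begin{restatable}{corollary}{bound}\label{cor:bound}
Let $\delta=G-\sum_{t\ge0}\gamma^t\hat A_t-\hat V(s_0)$, and suppose that $F=\E[zz^T]$ is finite.
In any MDP, if $|\delta|\le\epsilon$ almost surely, then $\Sigma(\hat A,\hat V)-\Sigma(A^\pi,V^\pi)\preceq\epsilon^2F$.
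\end{restatable}

The proof closes Appendix~\ref{app:proofs}.

\section{Related Work}

\paragraph{Return Decomposition}
The proof of \citet{pan2026} treats the two claims separately.
Unbiasedness rests on an orthogonality lemma for advantages and scores.
For the covariance, they import the return decomposition of \citet{pan2024}, which introduces the transition noise $B^\pi_t=r_t+\gamma V^\pi(s_{t+1})-Q^\pi_t$.
They then show that $\E[B^\pi_t\,\Delta A_{t'}\,zz^T]$ vanishes, by one argument for $t'\le t$ and another for $t'>t$, and dispose of three further kinds of cross terms.
We never expand $g^\pi$ into noise terms, so there is one kind of cross term, with one time index, and unbiasedness comes from the same lemma.

\paragraph{Variance Decomposition}
Up to reparameterization, ABC is the estimator of \citet{pankov2018} and \citet{cheng2020}.
The latter work in finite horizon and apply the law of total variance at every state and action.
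To reach Theorem~\ref{thm:main} by that route, one expands both covariances, matches the state terms, evaluates the action terms and reassembles them into $\E[DD^T]$.
\citet{huang2020} give a step-by-step covariance formula for a doubly robust generalization summed over time.
\citet{zhao2026} optimize a related summed estimator $\hat g$ by splitting it into increments of the form $\E[\hat g\mid h_t,a_t]-\E[\hat g\mid h_t]$ and proving that they are pairwise orthogonal.
Lemma~\ref{lemma:indifference} says that these increments vanish for $g^\pi$, and once this is known no variance has to be computed.

\paragraph{Least Squares and Orthogonality}
The closest antecedent of Lemma~\ref{lemma:indifference} is the work of \citet{pan2022}.
They view $r-\hat A$ as a shaped reward, and show with Lagrange multipliers that $A^\pi$ minimizes the variance of the shaped scalar return in a finite MDP.
Our lemma is a history-wise counterpart of their first-order condition, verified directly for the gradient estimator.
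The zero-covariance criterion for optimality goes back at least to \citet{lehmann1950}.
Sums of action-centered terms are familiar from semiparametric statistics, where efficient estimators are found by projecting such sums out~\citep{robins1994,vanderlaan2003}.
That route decomposes the space of these sums into orthogonal subspaces, derives the projection onto each, and evaluates it on the estimator at hand.
Our proof is an elementary instance of the same principle, in which the single formula of Equation~\ref{eqn:key} replaces these steps.

\section{Discussion}

The exact critic is optimal because subtracting the advantage makes all actions equally good in expectation.
Neither the theorem nor the orthogonality principle is new here; our contribution is the reduction of the theorem to this one observation.
The dynamics enter the proof only through the fact that $Q^\pi_t$ is the conditional mean of the remaining return.

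\paragraph{Limitations}
Like the original result, Theorem~\ref{thm:main} concerns the gradient contribution of one time-step.
The exact critic need not be optimal for the sum of these contributions along a trajectory, a problem studied by \citet{huang2020} and \citet{zhao2026}.
Also, although Corollary~\ref{cor:bound} holds for stochastic dynamics, transition noise may prevent any critic from achieving a small $\epsilon$.

\appendix

\section{Rao--Blackwell Counterexample}\label{app:counterexample}

This example is not used in the proofs.
From a fixed initial state, choose $a_0\in\{0,1\}$ with $\pi_\theta(1)=e^\theta/(1+e^\theta)$ at $\theta=0$, so that $z=a_0-\frac12$.
Action $0$ gives return $0$.
After action $1$, a fair random transition decides whether the return is $0$ or $1$.
Later actions have no effect.
Then $Q^\pi(s_0,a_0)=a_0/2$ and $m(s_0)=\frac18$, and
\[
\gabc(0,0)=Gz\in\{0,\tfrac12\},\qquad g^\pi=\big(G-\tfrac{a_0}{2}\big)z+\tfrac18 .
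\]
On the event $\{a_0=1,G=0\}$, which has probability $\frac14$, we get $g^\pi=-\frac18$.
Hence $g^\pi$ is not a conditional expectation of the nonnegative variable $\gabc(0,0)$.

\section{Proofs}\label{app:proofs}

\indifference*

\begin{proof}
Take $(\hat A,\hat V)=(A^\pi,V^\pi)$ in Equation~\ref{eqn:abc} and condition on $(h_t,a_t)$.
The remaining return $\sum_{k\ge t}\gamma^kr_k$ has mean $\gamma^tQ^\pi_t$ by the Markov property, each $A^\pi_k$ with $k>t$ has mean zero by centering, and everything else is known.
Since $Q^\pi_t-A^\pi_t=V^\pi(s_t)$,
\begin{equation}\label{eqn:key}
u_t=\Big(\sum_{k<t}\gamma^k(r_k-A^\pi_k)+\gamma^tV^\pi(s_t)-V^\pi(s_0)\Big)z+m(s_0).
\end{equation}
For $t\ge1$ the right-hand side is determined by $h_t$, and for $t=0$ the bracket is zero.
\end{proof}

\main*

\begin{proof}
By Equation~\ref{eqn:abc}, $\gabc(\hat A,\hat V)=g^\pi+D$.
By Equation~\ref{eqn:score}, $D=\sum_{t\ge0}D_t$ with
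\[
D_0=\E[\Delta A_0\,z\mid s_0]-\Delta A_0\,z-\Delta V(s_0)\,z,\qquad D_t=-\gamma^t\Delta A_t\,z\quad(t\ge1).
\]
Each $D_t$ is a function of $(h_t,a_t)$ with $\E[D_t\mid h_t]=0$.
For $t=0$ this is because $\E[z\mid s_0]=0$, and for $t\ge1$ it is because $\Delta A$ is centered and $h_t$ determines $z$.
Conditioning first on $(h_t,a_t)$ and then on $h_t$, Lemma~\ref{lemma:indifference} gives
\[
\E[g^\pi D_t^T]=\E[u_tD_t^T]=\E\big[u_t\,\E[D_t\mid h_t]^T\big]=0 .
\]
Summing over $t$, we obtain $\E[D\mid s_0]=0$ and $\E[g^\pi D^T]=0$.
Therefore
\[
\E[g^\pi+D\mid s_0]=u_0=m(s_0),\qquad \Cov(g^\pi+D)=\Cov(g^\pi)+\E[DD^T]\succeq\Cov(g^\pi).\qedhere
\]
\end{proof}

\paragraph{Remark}
Summing over $t$ is legitimate because $\sum_tD_t$ converges in $L^2$.
When $r,\hat A,\hat V$ are bounded and $z\in L^2$, this is immediate from the factor $\gamma^t$.
Under the general conventions of Section~\ref{sec:background}, absolute convergence in mean lets us condition the series on $(h_n,a_n)$ term by term, as in the lemma.
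Thus $S_n=\sum_{t\le n}D_t$ equals $\E[D\mid h_n,a_n]$, so $\E\|S_n\|^2\le\E\|D\|^2<\infty$ and every $D_t$ lies in $L^2$.
Since $S_n\to D$ almost surely, Fatou's lemma applied to $2\|S_n\|^2+2\|D\|^2-\|S_n-D\|^2\ge0$ gives $\E\|S_n-D\|^2\to0$.

\bound*

\begin{proof}
Given $s_0$, both estimators have mean $m(s_0)$, and $\gabc(\hat A,\hat V)$ differs from $\delta z$ by a constant.
Hence
\[
\Sigma(\hat A,\hat V)-\Sigma(A^\pi,V^\pi)=\E[\Cov(\delta z\mid s_0)]-\E[\Cov(g^\pi\mid s_0)]\preceq\E[\delta^2zz^T]\preceq\epsilon^2F.\qedhere
\]
\end{proof}

\end{document}
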